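\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PW}{P_{\mathrm{W}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Sublinear Mixing of the Wolff Dynamics on Even Tori\\
of Dimension $d\ge2$ at Sufficiently Low Temperature\\
and Application to the Condensation of Eigen Microstate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-3em}

\begin{abstract}
For the Ising model on an even cycle of $N$ spins at zero temperature, the Wolff dynamics aligns all spins in $N/2$ steps in the worst case. We ask what replaces this count on a torus of even side in dimension $d\ge2$, and whether the answer persists at positive temperature. First, we prove that the worst-case number of steps at zero temperature is asymptotic in probability to $t_N=c_dN/(\log N)^{d-1}$. The constant is explicit, and $c_2=\pi^2/8$. Second, we prove that at every sufficiently low fixed temperature the mixing time has order $N/(\log N)^{d-1}$, with upper and lower constants that tend to $c_d$ as the temperature tends to zero. The time is spent waiting for a rare droplet of logarithmic radius, which then grows explosively. Finally, we apply these results to the sample covariance matrix used to detect condensation of eigen microstate. From the checkerboard configuration, a run of length $st_N$ with $0<s\le1$ shows a spurious condensation at every temperature. At sufficiently low fixed temperature, any run much longer than $t_N$ recovers the equilibrium matrix, whatever the initial configuration.
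\end{abstract}

\section{Introduction}\label{sec:intro}
The cluster algorithms of Swendsen and Wang \cite{SW} and of Wolff \cite{Wolff} are standard tools for simulating the Ising model. The Swendsen--Wang dynamics has a substantial rigorous theory. It includes low-temperature convergence estimates \cite{Martinelli}, polynomial mixing on all graphs \cite{GJ}, cutoff at high temperature \cite{NS}, and logarithmic mixing on bounded-degree graphs in an external field \cite{CJMYZ}. The Wolff dynamics flips one cluster at a time, chosen with probability proportional to its size, and much less is known about it.

Cui and Gong \cite{CG} recently proved a log-Sobolev inequality for the Wolff dynamics of the one-dimensional (1D) Ising model. They also showed that at zero temperature the time needed to reach an aligned configuration is determined by the initial number of domains. Each step removes two domain walls, so the alternating configuration of $N$ spins needs $N/2$ steps; see also \cite{DH,Krapivsky}. The size bias has no effect on this count. In higher dimensions a large cluster has a large boundary, and the size bias should matter. How many steps does the Wolff dynamics need to order the lattice in dimension $d\ge2$, and does the same number govern its convergence to equilibrium at low temperature?

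In this paper we answer this question on the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ fixed, $L$ even and $N=L^d$. The relevant number of steps is
\begin{equation}\label{eq:tN}
t_N:=\frac{c_d\,N}{(\log N)^{d-1}},\qquad
c_d:=(d-1)^{d-1}\,d!\,\Big(\frac{\pi}{2d\sin(\pi/d)}\Big)^{d}.
\end{equation}
Thus $c_2=\pi^2/8$ and $c_3=8\pi^3/(27\sqrt3)$. First, we show that at every temperature the chain started from the checkerboard flips only $o(N)$ distinct spins in its first $(1-\eps)t_N$ steps (Theorem~\ref{thm:lower}). Second, at zero temperature the chain is aligned after $(1+\eps)t_N$ steps from any initial configuration, with probability tending to one (Theorem~\ref{thm:zero}). Third, for every $\eps\in(0,\frac12)$ there is $J_0=J_0(d,\eps)$ such that, for each fixed finite coupling constant $\hat J\ge J_0$ and all large even $L$,
\[
(1-\eps)\,t_N\le\tmix(1-\eps)\le\tmix(\eps)\le(1+\eps)\,t_N
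\]
(Theorem~\ref{thm:mix}). In dimension two, order $N/\log N$ steps are also needed at these temperatures when the initial spins are independent and uniform (Theorem~\ref{thm:hot} and Remark~\ref{rem:hot}). We know of no earlier determination of the order of the mixing time of the Wolff dynamics in the ordered phase of a lattice model.

As an application, we study the sample covariance matrix $\K$ of $M$ consecutive configurations. A non-vanishing top eigenvalue of $\K$ is interpreted in \cite{Hu} as a condensation of eigen microstate, and \cite{CG} analyzes this eigenvalue in 1D. For $d\ge2$ and sufficiently low temperature, we show that $t_N$ is the scale of run length beyond which $\K$ can be trusted from every initial configuration. At zero temperature we find the limiting spectrum when the chain starts from the checkerboard and $M/t_N$ converges.

The closest earlier work in higher dimension is numerical. The zero-temperature chain started from the checkerboard is the mass-weighted agglomerative percolation of Christensen et al.\ \cite{CBSPG}, who observed a compact runaway cluster on the square lattice but did not determine its time scale. A mean-field analogue is instantaneous gelation \cite{Rez}.

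Our proofs use several known ideas. The picture of one unusually fast droplet, described by the lower tail of a sum of exponential variables, appears in the theory of rain initiation \cite{KS,Wilkinson}. The reduction to droplets of logarithmic size follows the analysis of bootstrap percolation \cite{AL,Holroyd}. The link between flips and radius is known for the game Flood-It \cite{Lagoutte}, and our surfaces are built as in Lipschitz percolation \cite{DDGHS}. Two further difficulties are specific to our problem. For the lower bound, mergers between droplets must be shown not to change the constant. For the upper bound, a droplet must survive both thermal noise and the flips of arbitrary clusters around it. We handle the latter by embedding in the Wolff dynamics an autonomous growth process driven by independent Bernoulli percolations (Lemma~\ref{lem:embed}).

Section~\ref{sec:pre} contains notation and a percolation estimate. Section~\ref{sec:wolff} constructs two comparison processes and proves the results on absorption and mixing. Section~\ref{sec:app} treats the sample covariance matrix and compares the results with simulations.

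\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Throughout, $d\ge2$ is fixed, $L$ is even, $\T=(\mathbb Z/L\mathbb Z)^d$, $N=L^d$ and $\ell=\log N$. Asymptotic statements refer to $L\to\infty$, and ``with high probability'' means with probability tending to one. The positive constants $c,C$ depend only on $d$ and may change from line to line.

The Gibbs measure with coupling constant $\hat J\in[0,+\infty)$ is
\[
\mu_N(\sigma)=\frac1{Z_N}\exp\Big(\hat J\sum_{x\sim y}\sigma(x)\sigma(y)\Big),\qquad\sigma\in\Omega=\{-1,+1\}^{\T},
\]
where the sum is over edges. We put $q=e^{-2\hat J}$, with $q=0$ for $\hat J=+\infty$. An edge is \emph{satisfied} if its endpoints have equal spins. We write $\one$ for the all-plus configuration and $\sigma^*(x)=(-1)^{x_1+\dots+x_d}$ for the checkerboard.

Let $|x|$ be the graph distance from $x\in\T$ to the origin $o$. Diameters are measured in this distance. Let $B(x,r)$ be the closed ball, and $b_r$ its cardinality. With $a_d=2^d/d!$, we have $b_r\le a_d(r+d)^d$ for all $r\ge0$. Also $b_r\le(3r)^d$ for $r\ge1$, $b_r\ge cr^d$ for $r\le2dL$, and $b_r\sim a_dr^d$ as $r\to\infty$ with $r<L/2$.

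The constant $c_d$ enters through three identities. Put $\alpha=\frac{d\sin(\pi/d)}{(d-1)\pi}$. Euler's integral $\int_0^\infty(1+u^d)^{-1}du=\frac{\pi}{d\sin(\pi/d)}$, integration by parts and \eqref{eq:tN} give
\begin{equation}\label{eq:int}
\int_0^\infty\frac{du}{1+(u/\alpha)^d}=\frac1{d-1},\qquad
\int_0^\infty\log\Big(1+\frac{\alpha^d}{u^d}\Big)du=\frac d{d-1},\qquad
a_d\alpha^dc_d=\frac1{d-1}.
\end{equation}

\subsection{The mixing time and the sample covariance matrix}
Let $(Y_k)_{k\ge0}$ be the Wolff dynamics, defined in Section~\ref{sec:def}, and let $\PW$ be its kernel. Set
\[
\tmix(\eps)=\min\Big\{k:\max_{\sigma\in\Omega}\|\PW^k(\sigma,\cdot)-\mu_N\|_{\mathrm{TV}}\le\eps\Big\}.
\]
Viewing configurations as column vectors, define as in \cite{CG}
\[
\K=\frac1{MN}\sum_{k=1}^MY_kY_k^{T},\qquad\hat\K=\frac1NE_{\mu_N}[\sigma\sigma^T].
\]
Eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\cdots$. The Frobenius norm is denoted by $\|\cdot\|_F$.

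\subsection{An estimate on rare shortcuts}
The next lemma says that collapsing sufficiently rare balls barely changes long distances. It is used in both the lower and the upper bound.

\begin{lemma}\label{lem:short}
Consider a finite connected graph with maximal degree at most $\Delta$, and an integer $W\ge1$. For vertices $y$ and integers $k\ge1$, let $\A(y,k)$ be events, all but finitely many empty, with $\PP(\A(y,k))\le\theta^k$. Suppose that events $\A(y_i,k_i)$ are independent whenever the balls $B(y_i,Wk_i)$ are pairwise disjoint.

Give an edge length $0$ if it lies in a ball $B(y,Wk)$ for which $\A(y,k)$ occurs, and length $1$ otherwise. Let $D$ be the resulting pseudometric. If $\rho:=2(2\Delta)^{6W}\theta\le\frac12$, then for every vertex $u$, integer $m\ge0$ and real $r>0$,
\[
\PP\big(\exists v:\ D(u,v)\le m,\ \operatorname{dist}(u,v)\ge D(u,v)+r\big)\le2(2\Delta)^m\rho^{r/(6W)}.
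\]
\end{lemma}
\begin{proof}
Among the balls whose events occur, choose a disjoint family greedily in order of decreasing radius. Every edge of length $0$ then lies in the triple $B(y,3Wk)$ of a chosen ball.

Let $v$ be as in the statement, and follow a $D$-geodesic from $u$ to $v$. On reaching an edge of length $0$, take such a triple containing it. Replace the path, from the present vertex to its last visit to this triple, by a walk of at most $6Wk$ steps through the centre. Then continue along the geodesic. No triple is used twice.

We obtain a walk from $u$ to $v$ through the centres of disjoint balls $B(y_i,Wk_i)$ whose events occur. It has at most $D(u,v)+6Ws$ steps, where $s=\sum_ik_i$. In particular $s\ge r/(6W)$. Extend the walk to exactly $n=m+6Ws$ steps. For given $s$ there are at most $\Delta^n$ walks, and at most $\binom{n+s}{s}\le2^{n+s}$ ways to place the labels $k_i$ along a walk. Each choice has probability at most $\theta^s$. Summing $(2\Delta)^m\rho^s$ over $s\ge r/(6W)$ proves the lemma.
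\end{proof}

\section{The Wolff dynamics and its mixing time}\label{sec:wolff}
\subsection{The Wolff dynamics and two comparison processes}\label{sec:def}
Step $k$ of the dynamics produces $Y_k$ from $Y_{k-1}$ as follows.
\begin{enumerate}
\item Choose a uniform site, called the \emph{seed}, and put it in the cluster.
\item While some satisfied edge meets the cluster and has not been tested in this step, \emph{test} it. The edge is declared open with probability $1-q$, and in that case both endpoints belong to the cluster.
\item Flip all spins of the cluster.
\end{enumerate}
Equivalently, take a Bernoulli$(1-q)$ bond percolation and flip the component of the seed in the graph of open satisfied edges. For finite $\hat J$ the chain is reversible with respect to $\mu_N$ \cite{Wolff}.

It is convenient to let the seeds arrive as a Poisson process with rate one at each site. If $Nt\to\infty$, the number of steps made by time $t$ is $(1+o(1))Nt$ with high probability. Thus $t_N$ steps correspond to time $c_d\ell^{1-d}$.

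The first comparison process bounds the clusters from above. It is a partition of $\T$ into \emph{blocks}. The initial blocks are the monochromatic components of $Y_0$. When a seed lands in a block, that block merges with all blocks adjacent to it. The \emph{weight} of a block is the number of seeds that have landed on its sites so far. This process does not depend on $\hat J$.

\begin{lemma}\label{lem:block}
The blocks have the following properties.
\begin{enumerate}
\item At all times, each satisfied edge lies inside a block. Each site that has been flipped lies in a block of positive weight.
\item Give the edges lengths in $\{0,1\}$, with length $0$ on the edges satisfied by $Y_0$, and let $D$ be the resulting pseudometric. Call a seed \emph{free} if every edge meeting the block in which it lands has length $0$. A block containing at most $m$ non-free seeds lies in a $D$-ball of radius $m$. In particular, if $Y_0=\sigma^*$, a block of weight $n$ lies in a ball $B(y,n)$.
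\item If the initial blocks have diameter less than $h$, then every block of diameter at least $h$ contains a present or former block of diameter in $[h,3h+2]$.
\item A block remains a block if all seeds outside it are deleted. Inserting seeds makes the partition coarser.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By induction, the flipped cluster lies in the block of the seed. Every edge that changes status meets this block, so it lies inside the merged block.

(2) Two intersecting $D$-balls with centres $y,y'$ and integer radii $r,r'$ lie in a $D$-ball of radius $r+r'$. Indeed, take as centre a vertex on a $D$-geodesic that is within $r'$ of $y$ and within $r$ of $y'$. Now argue by induction. When a seed lands in a block, increase the radius of its ball by one unless the seed is free. This ball meets the ball of each adjacent block, and we merge those balls into it one at a time.

(3) If all blocks merged in a step have diameter at most $h$, the new block has diameter at most $3h+2$.

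(4) Each earlier step involved either only sites of the given block or none of them, according to the position of its seed. This gives the first claim. For the second, a step makes a partition coarser, and steps with the same seed preserve the refinement order.
\end{proof}

The second comparison process bounds one monochromatic region from below.

\begin{definition}\label{def:drop}
Let $\omega_0,\omega_1,\dots$ be independent Bernoulli$(1-q)$ bond percolations on $\T$. The \emph{droplet} started from $U_0\subset\T$ is defined recursively. Let $G_n$ be the component of $\omega_n$, restricted to $U_n$, that has more than $|U_n|/2$ sites. Put $G_n=\varnothing$ if there is no such component. Let $U_{n+1}$ consist of $G_n$ and all sites joined to $G_n$ by an $\omega_n$-open edge.
\end{definition}

If $U_0=\{z\}$, then $G_n\subset U_n\subset B(z,n)$, with equality throughout when $q=0$.

\begin{lemma}[Embedding of the droplet]\label{lem:embed}
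Fix $Y_0$, a site $z$, and the sequence of seeds. The Wolff dynamics with these seeds can be coupled with the droplet started from $\{z\}$ so that the following holds. Put $\tau_0=0$, and let $\tau_{n+1}$ be the first step after $\tau_n$ at which a site of $G_n$ is flipped. Then $Y_{\tau_n}$ is constant on $U_n$ whenever $\tau_n<\infty$.
\end{lemma}
\begin{proof}
Call the steps $\tau_n+1,\dots,\tau_{n+1}$ \emph{epoch} $n$. Answer the first test of an edge $e$ in epoch $n$ by $\omega_n(e)$. Answer its later tests in that epoch by independent auxiliary coins. We check by induction that this rule is legitimate and has the stated property. Suppose that $Y_{\tau_n}$ is constant on $U_n$, that $\omega_0,\dots,\omega_{n-1}$ have been revealed, and that no later percolation has been examined.

An edge inside $U_n$ stays satisfied until one of its endpoints is flipped, and its first test in the epoch occurs at that step. If it is $\omega_n$-open, both endpoints are flipped together. Hence all sites of an $\omega_n$-component of $U_n$ undergo their first flip of the epoch at the same step. By the end of that step, all edges of $U_n$ meeting the component have been tested, so its size is known.

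Therefore the answers already given determine whether the epoch has ended. When it ends, we reveal the rest of $\omega_n$, which is never used for a test again. Each test is thus answered by a variable not previously revealed, and the process has the law of the Wolff dynamics.

All of $G_n$ is flipped at step $\tau_{n+1}$. Let $xy$ be $\omega_n$-open with $x\in G_n$. This edge was not tested earlier in the epoch, since its first test would have put $x$ in the flipped cluster. If it is satisfied just before step $\tau_{n+1}$, then both $x$ and $y$ are flipped. If it is not, then $x$ is flipped and $y$ is not. In both cases their spins agree afterwards. So $Y_{\tau_{n+1}}$ is constant on $U_{n+1}$.
\end{proof}

\subsection{Lower bounds at every temperature}
\begin{theorem}\label{thm:lower}
Let $Y_0=\sigma^*$ and $\eps\in(0,1)$. The expected number of sites flipped at least once in the first $(1-\eps)t_N$ steps is $o(N)$, uniformly in $\hat J\in[0,+\infty]$.
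\end{theorem}
\begin{proof}
Since $\eps$ is arbitrary, it suffices to consider Poisson time $t=(1-\eps)c_d\ell^{1-d}$. By \eqref{eq:int}, we can choose $\zeta\in(0,1)$ and $K\ge6$ with
\begin{equation}\label{eq:K}
\int_\zeta^{K/3}\log\Big(1+\frac{\alpha^d}{u^d}\Big)du\ge\frac{d-\eps/2}{d-1}.
\end{equation}
We first show that, with high probability, no block has diameter at least $K\ell$ at time $t$. Suppose that one does. By Lemma~\ref{lem:block}(3) and (4), such a block also appears when only the seeds in some ball $B(z,4K\ell)$ are retained. It is therefore enough to bound the probability of this event by $o(1/N)$ for fixed $z$. In Steps 1--3 we retain only those seeds.

\textbf{Step 1: Light blocks give few shortcuts.}
The number of seeds up to time $t$ is Poisson with mean at most $CK^d\ell$. For a constant $H=H(d,K)\ge1$, it is at most $H\ell$ with probability at least $1-N^{-2}$. Choose $\gamma\in(0,1)$ with $3^d\gamma^{d-1}H\le a_d(\zeta/2)^d$, and put $\eta=\gamma\zeta/(4H)$.

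Let $\delta>0$. For $k\le\delta\ell$, let $\A(y,k)$ be the event that $B(y,k)$ receives at least $k$ seeds by time $t$. For larger $k$ let it be empty. For $k\le\delta\ell$,
\[
\PP(\A(y,k))\le(etb_k/k)^k\le(3^dec_d\,\delta^{d-1})^k.
\]
Apply Lemma~\ref{lem:short} with $W=1$, $m=\lceil H\ell\rceil$ and $r=\eta\ell$, and sum over $u$. If the constant $\delta$ is small enough, then with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:metric}
|u-v|\le D(u,v)+\eta\ell\qquad\text{whenever }D(u,v)\le H\ell.
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:metric} holds and there are at most $H\ell$ seeds.

Call a block \emph{light} if its weight is at most $\delta\ell-1$, and \emph{heavy} otherwise. A light block of weight $n$ lies in some $B(y,n)$. If a further seed lands in it, then $\A(y,n+1)$ occurs, so that seed is free for $D$. For a block $A$, let $m(A)$ count the seeds in $A$ that landed in heavy blocks. On $\mathcal G$, Lemma~\ref{lem:block}(2) and \eqref{eq:metric} show that
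\begin{equation}\label{eq:rad}
\text{each block $A$ present by time $t$ lies in a ball of radius }m(A)+\eta\ell.
\end{equation}

\textbf{Step 2: The volume of the heavy blocks.}
Let $m_s$ be the number of seeds that have landed in heavy blocks by time $s$. Let $V_s$ be the total volume of the heavy blocks at time $s$. Then $m_s$ is a counting process with rate $V_s$.

Assume $\mathcal G$ and $s\le t$. The heavy blocks of weight at most $\gamma\ell$ have total volume at most $3^d(\gamma\ell)^{d-1}H\ell\le a_d(\zeta\ell/2)^d$. There are at most $H/\gamma$ other heavy blocks. By \eqref{eq:rad}, their total volume is at most
\[
\sum_Aa_d\big(m(A)+\eta\ell+d\big)^d\le a_d\Big(m_s+\frac H\gamma(\eta\ell+d)\Big)^d\le a_d(m_s+\zeta\ell/2)^d
\]
for large $L$. Hence $V_s\le w_{m_s}$, where $w_j=a_d(j+\zeta\ell)^d$.

\textbf{Step 3: A supermartingale.}
Put $\lambda=a_d(\alpha\ell)^d$ and $F(m)=\prod_{0\le j<m}(1+\lambda/w_j)$. The process $e^{-\lambda s}F(m_s)$, stopped when $V_s$ first exceeds $w_{m_s}$, is a supermartingale. On $\mathcal G$ it is not stopped by time $t$. Also on $\mathcal G$, a block of diameter at least $K\ell$ forces $m_t\ge K\ell/3$, by \eqref{eq:rad}. Comparing $\log F$ with the integral \eqref{eq:K}, and using $\lambda t=(1-\eps)\ell/(d-1)$, we get
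\[
\PP(\mathcal G,\ m_t\ge K\ell/3)\le\frac{e^{\lambda t}}{F(\lceil K\ell/3\rceil)}
\le\exp\Big(\frac{(1-\eps)-(d-\eps/2)}{d-1}\,\ell\Big)=N^{-1-\frac{\eps}{2(d-1)}}.
\]
Together with $\PP(\mathcal G^c)\le2N^{-2}$, this is the required bound.

\textbf{Step 4: Few sites are flipped.}
Return to the process with all seeds, and put $h=\ell^{1/4}$. Suppose that a given site $x$ has been flipped by time $t$ and that its block has diameter less than $K\ell$.

If this diameter is less than $h$, then $B(x,h)$ has received a seed. That event has probability at most $tb_h=o(1)$. Otherwise, by Lemma~\ref{lem:block}(2) and (3), some ball of radius $4h$ centred in $B(x,K\ell)$ has received at least $h/2$ seeds. That event has probability at most $b_{K\ell}(tb_{4h})^{h/2}=o(1)$. Summing over $x$ completes the proof.
\end{proof}

In the plane, a delay of the same order occurs from a completely random start. The proof uses the first-passage metric of a random colouring, studied in \cite{FN}.

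\begin{theorem}\label{thm:hot}
Let $d=2$ and let $Y_0$ be uniform on $\Omega$. There are absolute constants $c_0,K>0$ such that, with high probability and uniformly in $\hat J\in[0,+\infty]$, all monochromatic components have diameter less than $K\log N$ during the first $c_0N/\log N$ steps.
\end{theorem}
\begin{proof}
Give length $0$ to the edges satisfied by $Y_0$, and length $1$ to the others. Let $D$ be the resulting pseudometric. The critical probability of site percolation on $\mathbb Z^2$ exceeds $1/2$ \cite{BE}, and below the critical probability the radius of a cluster has an exponential tail \cite{AB}. Hence $\sum_ve^{a|u-v|}\PP(D(u,v)=0)\le C_0$ for some $a,C_0>0$ independent of $L$.

If $D(u,v)=k$, a self-avoiding geodesic consists of $k+1$ vertex-disjoint monochromatic paths joined by $k$ edges. Under a product measure, the probability that events occur disjointly is at most the product of their probabilities \cite{Reimer}. Therefore
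\[
\sum_ve^{a|u-v|}\PP(D(u,v)=k)\le C_0(4e^aC_0)^k.
\]
For $K$ large, it follows that with high probability $D(u,v)>2\ell$ whenever $|u-v|\ge K\ell$.

On this event, Lemma~\ref{lem:block} shows that the first block of diameter at least $K\ell$ has weight greater than $\ell$ and lies in a ball of radius $4K\ell$. The probability that some such ball receives $\ell$ seeds by time $2c_0/\ell$ is at most $N(CK^2c_0)^{\ell}$. This tends to zero for small $c_0$, and Lemma~\ref{lem:block}(1) concludes the proof.
\end{proof}

\subsection{Growth of the droplet at low temperature}
We now show that for small $q$ the droplet fills most of the ball available to it, and that its holes are short-lived. In space-time, $(x,n)$ is adjacent to $(x,n\pm1)$ and to $(y,n)$ for $y\sim x$. Put $T=\lceil\ell\rceil+2$.

\begin{definition}
A droplet is \emph{sealed} if $|G_n|\ge0.9N$ for $0\le n\le T$, and no path in $\{(x,n):x\notin G_n,\ 1\le n\le T-1\}$ joins time $1$ to time $T-1$. A set $A\subset\T$ is \emph{rich} if the droplet started from $A$ is sealed with probability at least $3/4$.
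\end{definition}

\begin{proposition}\label{prop:growth}
For every $\gamma\in(0,0.1)$ there are $q_0>0$ and $L_0$ such that the following holds for $0\le q\le q_0$ and $L\ge L_0$. With probability at least $1-\gamma$, the droplet started from $\{o\}$ satisfies
\begin{equation}\label{eq:growth}
|G_n|\ge(1-\gamma)b_n\quad\text{for }0\le n\le N,\qquad U_n\text{ is rich}\quad\text{for }dL\le n\le N.
\end{equation}
\end{proposition}
\begin{proof}
We build a connected, slowly moving skeleton that avoids all closed edges, and show that the droplet contains it. Fix $\eta\in(0,\frac1{12})$, small in terms of $d$ and $\gamma$, and put $W=\lceil10/\eta\rceil+16$. We work in $\T\times\{0,\dots,2N\}$.

\textbf{Step 1: Defects are sparse.}
Call $(x,n)$ a \emph{defect} if some edge at $x$ is closed in $\omega_n$. Among any $k$ space-time points, at least $k/2$ have sites of the same parity, and these involve disjoint edge variables. So all $k$ are defects with probability at most $(2dq)^{k/2}$.

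Let $\A(y,k)$ be the event that some walk of $(W-1)k$ steps from the space-time point $y$ visits at least $k$ distinct defects. Counting walks and subsets of their vertices gives
\[
\PP(\A(y,k))\le\theta^k,\qquad\theta=2(4d+4)^W\sqrt{2dq}.
\]
These events have the independence required in Lemma~\ref{lem:short}. Let $k^*(y)$ be the largest $k$ for which $\A(y,k)$ occurs, or $0$ if there is none. Call $y$ \emph{dirty} if $k^*(y)\ge1$. Every defect is dirty. Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(a)] $k^*\le\ell$ everywhere, and $k^*(x,n)\le\eta n/5$ whenever $|x|\le n$;
\item[(b)] for every $n$, at most $\eta b_n$ points of $B(o,n)\times\{n\}$ are dirty;
\item[(c)] no path of dirty points has endpoints at distance at least $\ell$.
\end{enumerate}
We claim that $\PP(\mathcal E^c)\le\gamma/5$ for small $q$ and large $L$. Property (a) fails with probability at most
\[
6N^2\theta^{\ell}+2\sum_{n\ge0}(2n+1)^d\theta^{\lfloor\eta n/5\rfloor+1}.
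\]
For (b), let $X_k$ count the $x\in B(o,n)$ for which $\A((x,n),k)$ occurs. Then $\E X_k\le\theta^kb_n$ and $\operatorname{Var}X_k\le(4Wk+1)^d\theta^kb_n$. Thus $\sum_kX_k$ has mean at most $\eta b_n/2$ for small $\theta$, and standard deviation at most $\varsigma\sqrt{b_n}$, where $\varsigma=\sum_{k\ge1}(4Wk+1)^{d/2}\theta^{k/2}$. Since $d\ge2$, we have $\sum_{n\le2N}1/b_n\le C$. By Chebyshev's inequality, (b) fails with probability at most $C\varsigma^2/\eta^2$.

Finally, a dirty path has length $0$ in the pseudometric of Lemma~\ref{lem:short}. That lemma, with $m=0$ and $r=\ell$, shows that (c) fails with probability at most $6N^2\rho^{\ell/(6W)}$. All three bounds are small when $\theta$ is small, which proves the claim. In Steps 2--4 we assume $\mathcal E$.

\textbf{Step 2: Surfaces that avoid the defects.}
We construct nonnegative $\eta$-Lipschitz functions $g(x_1,n)$ and $f_a(x_2,\dots,x_d,n)$, for $a\in\mathbb Z/L\mathbb Z$. Write $f$ for any one of them, $z$ for its argument, and $|z-z'|$ for the graph distance between arguments. For $h\in\mathbb Z$, associate with $(z,h)$ the space-time point
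\[
((x_1,h,0,\dots,0),n)\quad\text{if }f=g,\qquad((a+h,x_2,\dots,x_d),n)\quad\text{if }f=f_a.
\]
The properties we need are
\begin{equation}\label{eq:lip}
f(z)\le5k^*(z,0),\qquad(z,h)\text{ is not a defect if }|h-f(z)|\le2.
\end{equation}
An \emph{obstacle} is a pair $(z,h)$, with $h\ge-2$, whose point is a defect. A \emph{staircase} is a sequence of distinct obstacles $(z_1,h_1),\dots,(z_k,h_k)$ with $h_1\le2$ and $h_{i+1}\le h_i+5-\eta|z_{i+1}-z_i|$. Let $f(z)$ be the supremum of $0$ and of the numbers $h_k+3-\eta|z-z_k|$ over all staircases.

The heights of a staircase lie in $[-2,5k-3]$, and $h_k-h_1\ge-4$. Consequently
\[
\sum_i|z_{i+1}-z_i|\le5k/\eta,\qquad\sum_i|h_{i+1}-h_i|\le10k.
\]
If $5k\le L$, its obstacles give distinct defects. If also $h_k+3>\eta|z-z_k|$, then a walk of at most $(10/\eta+15)k$ steps from $(z,0)$ visits them all in reverse order, so $k\le k^*(z,0)$. Taking $z=z_k$ and using (a), we see that there is no staircase of length $\lfloor L/5\rfloor$. There is then no longer one either, since initial segments of staircases are staircases. This proves the first part of \eqref{eq:lip}. In particular $f$ is finite, and it is $\eta$-Lipschitz by its definition.

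Let $(z,h)$ be an obstacle with $h\le f(z)+2$. Then it ends a staircase: either $h\le2$, or it already lies on a staircase attaining $f(z)$, or it can be appended to that staircase. Hence $f(z)\ge h+3$. This proves the second part of \eqref{eq:lip}.

\textbf{Step 3: The skeleton.}
In this step, the absolute value of a coordinate expression means its distance to $0$ in $\mathbb R/L\mathbb Z$. At time $n$ put
\[
s(x)=|x_2-g(x_1,n)|,\qquad u_a(x)=|x_1-a-f_a(x_2,\dots,x_d,n)|,
\]
\[
\phi(x)=|x_1|+s(x)+\sum_{i\ge3}|x_i|.
\]
The \emph{spine} is the set $\{x:s(x)\le2,\ x_i=0\text{ for }i\ge3\}$, with \emph{offset} $s$ and \emph{potential} $\phi$. \emph{Sheet} $a$ is the set $\{x:u_a(x)\le2\}$, with offset $u_a$ and potential $\phi+2u_a$. Let $A_n$ consist of the sites that lie in one of these pieces with corresponding potential at most $(1-5\eta)n$. By \eqref{eq:lip}, every edge meeting $A_n$ is $\omega_n$-open. By (a), $g(0,n)=0$ for $n\le2$, and so $A_0=\{o\}$. We claim that
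\begin{equation}\label{eq:skel}
A_n\text{ is connected, and each of its sites is within distance $1$ of }A_{n-1}\quad(n\ge1).
\end{equation}

Call $x$ a \emph{root} if it is in the spine, $x_1=0$ and $s(x)<1$. There is one root, or there are two adjacent roots. From any other $x\in A_n$, move to a neighbour as follows. When $x$ is outside the spine, let $a$ be a sheet containing $x$ with least potential.
\begin{itemize}
\item If $x$ is in the spine and $s\ge1$, change $x_2$ to reduce $s$ by $1$.
\item If $x$ is in the spine and $s<1$, change $x_1$ to reduce $|x_1|$ by $1$.
\item If $x$ is outside the spine and $u_a\ge1$, change $x_1$ to reduce $u_a$ by $1$. This increases $\phi$ by at most $1+\eta$.
\item If $x$ is outside the spine and $u_a<1$, then $s>2$ or $x_i\ne0$ for some $i\ge3$. Change the corresponding coordinate to reduce $\phi$ by $1$. This increases $u_a$ by at most $\eta$.
\end{itemize}
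In each case the new site lies in the same piece, its offset is at most $1+\eta$, and the potential has dropped by at least $1-2\eta$. Repeating the moves leads to a root, so $A_n$ is connected.

Replacing $n$ by $n-1$ changes offsets by at most $\eta$ and potentials by at most $3\eta$. Hence the new site also belongs to $A_{n-1}$. A root belongs to $A_{n-1}$ itself. Indeed, for $n\le2$ it equals $o$, and for $n\ge3$ its potential at time $n-1$ is at most $1+\eta\le2(1-5\eta)$. This proves \eqref{eq:skel}.

\textbf{Step 4: The droplet contains the skeleton.}
Suppose that $|x|\le(1-6\eta)n$ and that $(x,n)$ is not dirty. By \eqref{eq:lip} and (a), we have $u_{x_1}(x)=0$ and $\phi(x)\le|x|+\eta n$. Thus $x\in A_n$.

For $n\ge5/\eta$, at most $C\eta b_n$ sites of $B(o,n)$ lie outside $B(o,(1-6\eta)n)$. For $n\ge dL$ there are none, because $\T$ has diameter $dL/2$. By (b) and the choice of $\eta$, we get $|A_n|\ge(1-\gamma)b_n$ for $n\ge5/\eta$. For $n<5/\eta$, (a) excludes defects in $B(o,n)\times\{n\}$, and therefore $G_n=U_n=B(o,n)$.

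It follows by induction that $A_n\subset G_n$ for all $n\le2N$. Indeed, $A_{n-1}\subset G_{n-1}$ and \eqref{eq:skel} give $A_n\subset U_n$. The set $A_n$ is connected by $\omega_n$-open edges, and either $G_n=U_n$ or $|A_n|>b_n/2\ge|U_n|/2$. This proves the first part of \eqref{eq:growth} on $\mathcal E$, for all $n\le2N$.

\textbf{Step 5: Richness.}
On $\mathcal E$, every $(x,n)$ with $n\ge dL$ and $x\notin G_n$ is dirty. By (c), the shifted droplet $(G_{n+i})_{i\ge0}$ is then sealed for every $n\in[dL,N]$. Let $n^*$ be the first $n\ge dL$ for which $U_n$ is not rich. By the Markov property, $\PP(\mathcal E^c)\ge\frac14\PP(n^*\le N)$. So \eqref{eq:growth} fails with probability at most $5\PP(\mathcal E^c)\le\gamma$.
\end{proof}

\subsection{The absorption time and the mixing time}
We next start the droplet at a place where the seeds arrive unusually fast.

\begin{proposition}\label{prop:order}
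For every $\eps\in(0,1)$ there are $q_0>0$ and $L_0$ such that the following holds for $0\le q\le q_0$, $L\ge L_0$, every $Y_0$, and every $k\ge(1+\eps)t_N$. With probability at least $1-\eps$, the configuration $Y_k$ is constant on a rich set $A$ with $|A|\ge(1-\eps)N$. If $q=0$, one may take $A=\T$. If $q^{2d}\ge N^{-1/8}$, one may also require $|\T\setminus A|\ge q^{2d}N/4$.
\end{proposition}
\begin{proof}
Since $Y_0$ is arbitrary, the Markov property reduces the claim to $k=\lceil(1+\eps)t_N\rceil$. Choose $\delta\in(0,\frac12)$ with $(1-\delta)^{1-2d}<1+\eps/2$. Put $r_j=\lfloor(1-\delta)j\rfloor$ and $R=\lceil\ell^2\rceil$. For a site $z$, set $S^z_{-1}=0$, and let $S^z_j$ be the first time after $S^z_{j-1}$ at which a seed lands in $B(z,r_j)$. The increments are independent exponential variables with rates $b_{r_j}$.

\textbf{Step 1: A fast site.}
Put $\lambda=a_d\big((1-\delta)^2\alpha\ell\big)^d$. By \eqref{eq:int} and comparison of sums with integrals,
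\[
-\log\E e^{-\lambda S_R^z}=\sum_{j=0}^R\log\Big(1+\frac\lambda{b_{r_j}}\Big)\sim\frac{d(1-\delta)\ell}{d-1},\qquad
\bar m:=\sum_{j=0}^R\frac{\lambda}{\lambda+b_{r_j}}\sim\frac{(1-\delta)\ell}{d-1}.
\]
Under the law tilted by $e^{-\lambda S_R^z}$, the increments are independent exponential variables with rates $\lambda+b_{r_j}$. So $\lambda S_R^z$ has mean $\bar m$ and variance at most $\bar m$ under that law. Chebyshev's inequality and removal of the tilt give
\[
\PP\big(|\lambda S_R^z-\bar m|\le2\sqrt{\bar m}\big)\ge\tfrac34\,e^{\bar m-2\sqrt{\bar m}}\,\E e^{-\lambda S_R^z}=N^{-1+\delta+o(1)}.
\]
Moreover $\bar m/\lambda\sim(1-\delta)^{1-2d}c_d\ell^{1-d}$.

Fix $N^{1-o(1)}$ sites whose balls of radius $R$ are disjoint, and let $Z$ be the one that minimizes $S_R^z$. By independence, $S_R^Z\le(1+\eps/2)c_d\ell^{1-d}$ with high probability. The time $S^Z_R$ is a stopping time, so
\[
\E\big[S^Z_{2dL}-S^Z_R\big]=\sum_{R<j\le2dL}\frac1{b_{r_j}}\le CR^{1-d}=o(\ell^{1-d}).
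\]
Thus, with high probability, fewer than $k$ steps are made by time $S^Z_{2dL}$.

\textbf{Step 2: The droplet keeps up with the seeds.}
Let $\xi_j$ be the seed that arrives at time $S^Z_j$. The choice of $Z$ used only the times $S^z_R$. Hence the variables $\xi_j-Z$ are independent and uniform on $B(o,r_j)$.

Conditionally on all seeds, apply Lemma~\ref{lem:embed} with $z=Z$. The droplet, translated by $-Z$, is independent of the seeds. Let $\gamma$ be small in terms of $d,\delta,\eps$, and take $q_0$ from Proposition~\ref{prop:growth}. Condition on a translated droplet satisfying \eqref{eq:growth}.

Put $n_0=0$. Let $n_{j+1}=n_j+1$ if $\xi_j\in G_{n_j}$; otherwise let $n_{j+1}=n_j$ and call $j$ a \emph{miss}. A seed is always flipped. By induction, step $\tau_{n_j}$ therefore precedes the arrival of $\xi_j$.

For $j\le2dL$, as long as $n_j\ge r_j$, the conditional probability of a miss is at most $\gamma b_{n_j}/b_{r_j}\le\gamma b_j/b_{r_j}\le C\gamma$. Until the first $j$ with $n_j<r_j$, the misses are thus dominated by independent Bernoulli$(C\gamma)$ variables. At that first $j$ there have been more than $\delta j$ misses. By the maximal inequality for averages of independent identically distributed variables, this has probability at most $C\gamma/\delta$. Outside this event, $n_{2dL}\ge r_{2dL}\ge dL$.

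\textbf{Step 3: The last step.}
With probability at least $1-\gamma-C\gamma/\delta-o(1)$, the site $Z$ is selected before step $k$, \eqref{eq:growth} holds, and $\tau_{dL}<k$. In that case step $k$ belongs to an epoch $n$ with $dL\le n<N$. This event and the set $G_n$ are determined by the earlier seeds and their times, the percolations, and the auxiliary coins. So the $k$-th seed lands in $G_n$ with conditional probability at least $1-\gamma$.

When it does, $k=\tau_{n+1}$ and $Y_k$ is constant on the rich set $A=U_{n+1}$. This set has at least $(1-\gamma)N$ sites, and it equals $\T$ if $q=0$.

Finally, $U_{n+1}$ contains no site that is isolated in $\omega_n$. The number of isolated even sites is binomial with parameters $N/2$ and $q^{2d}$. If $q^{2d}\ge N^{-1/8}$, Chernoff's bound shows that with high probability this number is at least $q^{2d}N/4$ for all $n\le N$.
\end{proof}

\begin{theorem}[Dynamics at $\hat J=+\infty$]\label{thm:zero}
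Let $d\ge2$, let $L\to\infty$ through even integers, and let $\hat J=+\infty$. Let $\tau$ be the first step at which the Wolff dynamics is in $\{-\one,+\one\}$. For every $\eps>0$,
\[
\max_{\sigma\in\Omega}\PP\big(\tau>(1+\eps)t_N\mid Y_0=\sigma\big)\longrightarrow0.
\]
If $Y_0=\sigma^*$, then $\tau/t_N\to1$ in probability.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:order} with $q=0$ and arbitrarily small $\eps$, and Theorem~\ref{thm:lower}.
\end{proof}

\begin{theorem}[Mixing time at low temperature]\label{thm:mix}
Let $d\ge2$ and $\eps\in(0,\frac12)$. There are $J_0=J_0(d,\eps)$ and $L_0=L_0(d,\eps)$ such that, for even $L\ge L_0$ and $J_0\le\hat J\le(\log N)/(32d)$,
\[
(1-\eps)\,t_N\le\tmix(1-\eps)\le\tmix(\eps)\le(1+\eps)\,t_N.
\]
In particular, $\tmix(1/4)$ has order $N/(\log N)^{d-1}$ for every fixed finite $\hat J\ge J_0(d,1/4)$. If $\hat J\to\infty$ with $\hat J\le(\log N)/(32d)$, the chain has cutoff at $t_N$.
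\end{theorem}
\begin{proof}
\textbf{Step 1: The lower bound.}
Start from $\sigma^*$. By Theorem~\ref{thm:lower}, with high probability fewer than a quarter of the edges are satisfied after $\lfloor(1-\eps)t_N\rfloor$ steps. Under the uniform measure on $\Omega$, this event has probability $O(1/N)$ by Chebyshev's inequality. Its probability under $\mu_N$ is no larger, since the density of $\mu_N$ is an increasing function of the number of satisfied edges.

\textbf{Step 2: A sealed droplet erases the initial configuration.}
Given a percolation $\omega$, let $\Psi_\omega\sigma$ be obtained from $\sigma$ by flipping the component of open satisfied edges that has more than $N/2$ sites, if there is one. Consider a sealed droplet and $0\le n\le T$. If $\sigma$ is constant on $U_n$, then the component flipped by $\Psi_{\omega_n}$ contains $G_n$. Moreover, $\Psi_{\omega_n}\sigma$ is constant on $U_{n+1}$, with the opposite sign. We claim that, for $i\in\{0,1\}$,
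\begin{equation}\label{eq:forget}
\sigma=+1\text{ on }U_i\quad\Longrightarrow\quad
\Psi_{\omega_{i+T-1}}\cdots\Psi_{\omega_i}\sigma=\Psi_{\omega_{i+T-1}}\cdots\Psi_{\omega_i}\one.
\end{equation}

Let $\sigma_n,\sigma_n'$ be the two configurations just before $\Psi_{\omega_n}$ is applied. They agree on $U_n$. Suppose that $\sigma_{n+1}(x)\ne\sigma'_{n+1}(x)$. Then $x\notin G_n$; let $Q$ be its connected component in $\T\setminus G_n$. The site $x$ is flipped exactly when a path of open satisfied edges joins it to $G_n$, and such a path stays in $Q$ until it reaches $G_n$. Hence $\sigma_n$ and $\sigma'_n$ differ somewhere in $Q$.

Iterating, a disagreement in \eqref{eq:forget} gives a path in $\{(x,n):x\notin G_n\}$ that descends from time $i+T-1$ to time $i$. This is impossible for a sealed droplet, which proves \eqref{eq:forget}.

\textbf{Step 3: A minorization.}
Call $\sigma$ \emph{ordered} if it is constant on a rich set $A$ with $|\T\setminus A|\ge q^{2d}N/4$. Let $\nu$ be the law of $\Psi_{\omega_{T-1}}\cdots\Psi_{\omega_0}\one$. Drive successive Wolff steps by the percolations $\omega_0,\omega_1,\dots$ and by independent seeds, and consider the droplet started from $A$. Given a sealed droplet, each of the first $T+1$ seeds lands in the corresponding $G_n$ with probability at least $0.9$. As long as they do so, the steps are the maps $\Psi_{\omega_n}$.

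If $\sigma=-1$ on $A$, use $T+1$ such steps and \eqref{eq:forget} with $i=1$. If $\sigma=+1$ on $A$, first make a step that flips a single site outside $A$. This has probability at least $q^{4d}/4$. Then use $T$ such steps and \eqref{eq:forget} with $i=0$. In both cases
\[
\PW^{T+1}(\sigma,\cdot)\ge\tfrac14q^{4d}\,(0.9)^{T+1}\,\nu_\sigma,
\]
where $\nu_\sigma$ is the law of the right side of \eqref{eq:forget}, restricted to the event that the droplet is sealed. Thus $\nu_\sigma\le\nu$ and $\nu_\sigma$ has mass at least $3/4$. Any two such measures have common mass at least $1/2$. Our assumption gives $q^{4d}\ge N^{-1/4}$, and $(0.9)^{T+1}\ge cN^{-1/9}$. Therefore, for large $L$,
\begin{equation}\label{eq:doeblin}
\|\PW^{T+1}(\sigma,\cdot)-\PW^{T+1}(\sigma',\cdot)\|_{\mathrm{TV}}\le1-N^{-1/2}\qquad\text{for ordered }\sigma,\sigma'.
\end{equation}

\textbf{Step 4: Coupling.}
Choose $J_0$ by Proposition~\ref{prop:order} with $\eps/8$ in place of $\eps$. Run two copies of the chain independently up to step $k_1=\lceil(1+\eps/8)t_N\rceil$, one from an arbitrary configuration and one from $\mu_N$. From then on, whenever both are ordered and no attempt is in progress, begin an \emph{attempt}: couple the next $T+1$ steps so that the endpoints agree with probability at least $N^{-1/2}$, using \eqref{eq:doeblin}. Between attempts, move the copies independently. After a successful attempt, keep them together.

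Consider the $M_0=\lceil N^{3/4}\rceil$ times starting at $k_1$. By Proposition~\ref{prop:order}, the expected fraction of these times at which some copy is not ordered is at most $\eps/4$. So, with probability at least $1-\eps/2$, both copies are ordered at half of these times or more. In that case either an attempt succeeds, or at least $M_0/(2T+2)$ attempts are begun and all fail. The second alternative has probability at most $(1-N^{-1/2})^{M_0/(2T+2)}=o(1)$. Hence $\tmix(\eps)\le k_1+M_0+T+1\le(1+\eps)t_N$ for large $L$.
\end{proof}

\begin{remark}\label{rem:hot}
A rich set contains a connected set of at least $0.9N$ sites. Applied to a stationary chain, Proposition~\ref{prop:order} shows that for large $\hat J$ and $L$ there is a monochromatic component of this size with $\mu_N$-probability at least $3/4$. By Theorem~\ref{thm:hot}, the planar chain started from independent uniform spins therefore also needs order $N/\log N$ steps to mix at these temperatures.
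\end{remark}

\begin{remark}
The log-Sobolev approach of \cite{CG} does not detect the scale $t_N$. The checkerboard has minimal Gibbs weight, and the chain leaves it with probability one. Testing the log-Sobolev inequality on its indicator gives $C_{\mathrm{LS}}\ge\log(1/\mu_N(\sigma^*))\ge N\log2$, in the normalization of \cite{CG}. In the regime of Theorem~\ref{thm:mix}, the mixing time is thus of smaller order than the log-Sobolev constant.
\end{remark}

\section{Application to the condensation of eigen microstate}\label{sec:app}
\subsection{Background and motivation}
In the method of \cite{Hu}, a phase is detected through an eigenvalue of $\K$ that stays bounded away from zero, and is described by the corresponding eigenvector. Since $\K$ is built from a finite run, such an eigenvalue may also record the initial configuration. The results of Section~\ref{sec:wolff} show how long this effect lasts. We use the orthonormal vectors $u=\sigma^*/\sqrt N$ and $v=\one/\sqrt N$.

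\subsection{The spectrum of the sample covariance matrix on the scale $t_N$}
\begin{theorem}\label{thm:spec}
Let $Y_0=\sigma^*$ and $M/t_N\to s\in(0,\infty)$.
\begin{enumerate}
\item If $s\le1$, then $\E\|\K-uu^T\|_F\to0$ for every $\hat J\in[0,+\infty]$. In particular $\lambda_1(\K)\to1$ in probability.
\item If $s>1$, then for every $\eps>0$ there is $J_1=J_1(d,\eps)<\infty$ such that, for $\hat J\in[J_1,+\infty]$,
\[
\limsup_{L\to\infty}\E\Big\|\K-\frac1s\,uu^T-\Big(1-\frac1s\Big)vv^T\Big\|_F\le\eps.
\]
In particular, for $\hat J=+\infty$ we have, in probability,
\[
\lambda_1(\K)\to\max\Big\{\frac1s,1-\frac1s\Big\},\qquad
\lambda_2(\K)\to\min\Big\{\frac1s,1-\frac1s\Big\},\qquad\lambda_3(\K)\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If $\sigma$ differs from $\sigma'$ or from $-\sigma'$ on at most $\delta N$ sites, then $N^{-1}\|\sigma\sigma^T-\sigma'\sigma'^T\|_F\le4\sqrt\delta$. For arbitrary configurations this quantity is at most $2$.

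Fix $\delta\in(0,1)$ and split the sum defining $\K$ at $(1\pm\delta)t_N$. By Theorem~\ref{thm:lower}, $\E\|Y_kY_k^T/N-uu^T\|_F\to0$ uniformly in $k\le(1-\delta)t_N$. If $s\le1$, the remaining indices form a fraction at most $\delta+o(1)$ of the sum. Letting $\delta\to0$ proves (1).

If $s>1$, the middle range is a fraction at most $2\delta+o(1)$ of the sum. For $k\ge(1+\delta)t_N$ and large $\hat J$, Proposition~\ref{prop:order} gives $\E\|Y_kY_k^T/N-vv^T\|_F\le4\sqrt\delta+2\delta$. Taking $\delta$ small proves (2). The statements about eigenvalues follow from Weyl's inequality.
\end{proof}

\subsection{Spectral estimation of the sample covariance matrix for longer runs}
\begin{theorem}\label{thm:long}
Fix a finite $\hat J\ge J_0(d,1/4)$. For all large even $L$, every $Y_0$ and every $M\ge1$,
\[
\E\|\K-\hat\K\|_F^2\le\frac{40\,t_N}{M}.
\]
Consequently, if $M/t_N\to\infty$, then $\lambda_1(\K)-E_{\mu_N}\big[(N^{-1}\sum_x\sigma(x))^2\big]\to0$ in $L^2$.
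\end{theorem}
\begin{proof}
The matrix $F(\sigma)=\sigma\sigma^T/N-\hat\K$ has mean zero under $\mu_N$ and Frobenius norm at most $2$. Put $m=\tmix(1/4)$, so that $m\le\frac54t_N$ by Theorem~\ref{thm:mix}. The total variation distance to equilibrium after $j$ steps is at most $2^{-\lfloor j/m\rfloor}$; see \cite[Section 4.5]{LP}. Hence
\[
\|\PW^jF(\sigma)\|_F\le4\cdot2^{-\lfloor j/m\rfloor},\qquad
\E\langle F(Y_k),F(Y_{k+j})\rangle_F\le8\cdot2^{-\lfloor j/m\rfloor}.
\]
Summing over pairs of indices gives $\E\|\K-\hat\K\|_F^2\le32m/M$.

The matrix $\hat\K$ has nonnegative entries by Griffiths' inequality, and equal row sums by translation invariance. Its largest eigenvalue is therefore the common row sum, which is $E_{\mu_N}[(N^{-1}\sum_x\sigma(x))^2]$. Weyl's inequality completes the proof.
\end{proof}

\subsection{Theoretical results and consistency with simulations}
In the planar simulations of \cite{CBSPG}, a compact runaway cluster appears earlier as the lattice grows, and the dependence on the size is slow. Theorem~\ref{thm:zero} is consistent with this observation: the number of steps per site needed to reach a single cluster tends to zero, but only as $\pi^2/(8\log N)$. For the eigen microstate method, Theorems~\ref{thm:spec} and~\ref{thm:long} show that at sufficiently low temperature a condensation can be an artifact of the initial configuration on the scale $t_N$, and cannot be one on longer scales. At zero temperature, starting from the checkerboard, the ferromagnetic eigen microstate overtakes the spurious one at $M\sim2t_N$.

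All our bounds count cluster flips, and a single flip may change order $N$ spins, so they are not sublinear bounds on computing time. The upper bounds require $\hat J$ to be large. We do not know whether the order $N/(\log N)^{d-1}$ holds throughout the ordered phase, or whether cutoff occurs at a fixed positive low temperature.

\end{document}
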